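# Complete Simplexes for Monotone Problems under a Boundary Condition: A Polynomial Bound on Expected Evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed point algorithms for nonlinear programming stop at a complete simplex, a set of at most $n+1$ nearby points whose labels contain zero in their convex hull. We give a randomized algorithm that finds such a simplex, of diameter at most $\varepsilon$, for any monotone mapping with convex constraints. The labeling must be Borel and must satisfy an outward boundary condition outside a ball of known radius $R$. The expected number of evaluations is polynomial in $n$ and $\log(2R/\varepsilon)$. The simplex is exactly complete, and the bound contains no Lipschitz constant, condition number or encoding length. Only evaluations are counted, and the vertices are not confined to a fixed triangulation.

## 1. Introduction

Let $s$ be a finite convex function on $R^n$, let $X=\{x: s(x)\le 0\}$, and let $G$ be a monotone point-to-set mapping with nonempty values on $X$. Our subject is the problem of finding $x\in X$ and $g\in G(x)$ with

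$$\langle g, z-x\rangle\ge 0\quad\text{for all } z\in X. \tag{1.1}$$

It includes convex programs and convex-concave saddle point problems. The choice $s\equiv-1$ gives monotone equations. Neither differentiability nor continuity of $G$ is assumed.

Following Merrill [11] and Saigal [15], we label each point by a vector

$$\ell(x)\in G(x)\ \text{ if } x\in X,\qquad \ell(x)\in\partial s(x)\ \text{ if } x\notin X. \tag{1.2}$$

An *evaluation* at $x$ returns $\ell(x)$ and tells whether $x\in X$. An *$\ell$-complete simplex* is a set of at most $n+1$ points $v^i$ for which there are weights with

$$\sum\alpha_i\,\ell(v^i)=0,\qquad \sum\alpha_i=1,\qquad \alpha_i\ge0. \tag{1.3}$$

The convergence proofs in [15] rest on a boundary condition of the form

$$\langle \ell(v), v-z\rangle>0\quad\text{whenever } |v|\ge R,\ |z|\le\varepsilon. \tag{1.4}$$

Under such a condition the fixed point algorithms reach a complete simplex in finitely many steps. We prove that polynomially many evaluations are enough.

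**Theorem 1.1:** *There is a randomized algorithm with the following property. Let $0<\varepsilon\le R$ be given, and let $\ell$ be a Borel labeling (1.2) that satisfies (1.4). With probability one the algorithm returns an $\ell$-complete simplex of diameter at most $\varepsilon$. Its expected number of evaluations is bounded by a universal polynomial in $n$ and $\log(2R/\varepsilon)$.*

Computation between evaluations is on exact real numbers and is not counted.

The difficulty is the equality in (1.3). Nearby labels can cancel almost exactly, and what remains can be smaller than any tolerance chosen in advance. There is also no objective function with which to measure progress. We therefore turn each nearly cancelling cluster of labels into a new monotone mapping, in which the remainder has a prescribed size. This mapping is Lipschitz, and its values can be converted back into labels. A weighted sum of these mappings drives a cutting plane method.

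Computing with complete simplexes goes back to Scarf [16], and on unbounded regions to Merrill [11] and Eaves and Saigal [5]. Saigal [15] applied these algorithms to nondifferentiable programs, and reported tests in which the number of evaluations grew like $n^2$. However, Todd [17] gave linear systems on which such algorithms take exponentially many steps, and Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds for general fixed point problems.

For monotone problems, Nemirovski, Onn and Rothblum [13] obtain approximate certificates at a cost logarithmic in the ratio of the variation of the data to the tolerance. For minimization, (1.3) is stationarity in the sense of Goldstein [7] with tolerance zero. The bounds of Davis et al. [4] and Kornowski and Shamir [10] require a positive tolerance. Dadush, Végh and Zambelli [3] find exact dual certificates for linear programs given by an oracle, with a bound depending on a condition number. We know of no published bound for monotone mappings that is polynomial and free of all such quantities.

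Section 2 fixes notation and gives a cutting plane lemma. Section 3 constructs the rescaled mapping, and Section 4 obtains its data by sampling. Section 5 presents the algorithm and proves Theorem 1.1. Section 6 contains the applications, and Section 7 discusses the limits of the result.

## 2. Labels and Cuts

We write $|\cdot|$ for the usual norm and $B$ for its closed unit ball. The symbol $\|\cdot\|$ denotes another norm of the form $\|y\|^2=\langle My,y\rangle$, and $\|\cdot\|_*$ is its dual. Scale the variables so that $R+\varepsilon=1$.

Let $r(x)$ be $x$ minus its projection on $B$. We use three monotone mappings:

- $\Gamma^1=\ell$, with domain $X$;
- $\Gamma^2$, equal to $0$ on $X$ and to $\ell$ elsewhere, which is a selection of $\partial\max(s,0)$;
- $\Gamma^3=r$.

A *labeled point* is a point $p$ together with one of these mappings $\Gamma$ and the label $g=\Gamma(p)$. We require $p\in X$, $p\notin X$ or $p\notin B$ in the three cases respectively.

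**Theorem 2.1:** *Assume (1.4). If a finite set of labeled points has diameter at most $\varepsilon$, and zero is in the convex hull of its labels, then it contains an $\ell$-complete simplex.*

**Proof:** By Carathéodory's theorem it suffices to show that no label comes from $r$. Suppose one does, at a point $p$ with $|p|>R+\varepsilon$. Every point $v$ of the set then has $|v|>R$, and (1.4) with $z=v-p$ gives $\langle\ell(v),p\rangle>0$. A label $r(v)$ is a positive multiple of $v$, and $\langle v,p\rangle>0$. So all labels have positive inner product with $p$, a contradiction. ∎

Let $K$ be a convex body with centroid $c$. Then $-(K-c)\subset n(K-c)$. By Grünbaum's theorem [8], each side of a hyperplane through $c$ contains more than $0.367$ of the volume of $K$. In particular, a cut through $c$ retains less than $2/3$ of the volume.

The next result is a version of the certificate argument of [13].

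**Theorem 2.2:** *Let $Z=\{\|y\|\le Y\}$, and let $C$ be a convex set containing $\{\|e\|\le\tau\}$, where $0<\tau\le Y$. Let $V,\sigma,\xi>0$ and $y^*\in C\cap Z$. Suppose that an oracle returns, for $y\in Z$, a vector $b(y)$ such that:*

*(a) if $y\notin C$, then $b(y)\ne0$ and $\langle b(y),z-y\rangle\le0$ for all $z\in C$;*

*(b) if $y\in C$, then $\langle b(y),e-y\rangle\le V$ for $\|e\|\le\tau$, and $\langle b(y),y-y^*\rangle\ge\sigma\|y-y^*\|^2-\sigma\xi^2/2$.*

*Suppose it also tells which case holds. Then a point within $\|\cdot\|$-distance $\xi$ of $y^*$ can be found with $O\big(n\log\big[2(Y/\tau)(1+V/(\sigma\xi^2))\big]\big)$ calls.*

**Proof:** Starting from $Z$, repeatedly cut at the centroid $y_t$ by $\langle b(y_t),z-y_t\rangle\le0$. If $b(y_t)=0$, return $y_t$. Let $I$ be the set of steps of type (b), and let $Z'\supset C\cap Z$ be the part of $Z$ that satisfies the other cuts.

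Put $\Delta=\sigma\xi^2/2$ and $\theta=\Delta/(\Delta+V)$. Suppose some $z\in Z'$ has $\langle b(y_t),y_t-z\rangle\ge\Delta$ for all $t\in I$. Then all points $(1-\theta)z+\theta e$ with $\|e\|\le\tau$ survive every cut. After the stated number of steps, too little volume remains for this.

Hence $I$ is nonempty, and the minimax theorem gives convex weights with $\sum_I\alpha_t\langle b(y_t),y_t-z\rangle\le\Delta$ on $Z'$. Taking $z=y^*$ gives $\sum\alpha_t\|y_t-y^*\|^2\le\xi^2$. Return $\sum\alpha_ty_t$. ∎

### Parameters

For an integer $T$ put

$$\delta=\frac{\varepsilon}{30T},\qquad \beta=\frac{\delta}{100n^3},\qquad \lambda=\beta^2,\qquad \nu=\beta^4,\qquad \eta=\nu^{2T+3}.$$

Take the least positive $T$ with

$$(2/3)^{T-1}<(\beta/2)^n. \tag{2.1}$$

Then $T=O(n\log(2n/\varepsilon))$. For an integer $N$ put

$$\chi=\frac{\eta^2}{N},\qquad \kappa=\lceil 600n^3T^2\log(1/\chi)\rceil,\qquad \gamma=\frac1{(n+3)\kappa}.$$

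Take the least positive $N$ with

$$N\ge C_0\,\gamma^{-2}\big(n^2\log(1/\gamma)+\log T\big), \tag{2.2}$$

where $C_0\ge1$ is the absolute constant fixed in Section 4. The right side is bounded by a polynomial in $n$, $\log(2/\varepsilon)$ and $\log N$. Thus $N$, $\kappa$ and $\log(1/\chi)$ are polynomially bounded in $n$ and $\log(2/\varepsilon)$.

The numerical estimates below use $\delta\le1/30$, $\eta\le\beta^{20}$ and $N\chi=\eta^2$.

## 3. Rescaling a Cluster of Labels

A *frame* consists of:

- a base point $u$ with $|u|\le3/2$, and a vector $h$ with $|h|=1$;
- a norm $\|\cdot\|\ge|\cdot|$, with an orthonormal basis $e_1,\dots,e_n$;
- labeled points $p_1,\dots,p_N$, with mappings $\Gamma_j$, nonzero labels $g_j$, and weights $w_j$;
- a number $\tau$ with $0<\tau\le\chi^{11}$.

Put $\bar g_j=g_j/\|g_j\|_*$, $\bar h=\sum w_j\bar g_j$ and $\tau'=\tau/\chi^5$. We require three properties.

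**(F1)** For all $d$, $\ \|d\|\le8n^2\max\{|d|,\langle\bar g_1,d\rangle,\dots,\langle\bar g_N,d\rangle\}$.

**(F2)** $w_j\ge\lambda/(9n^2N)$ for all $j$, $\ \sum w_j\le4n$, and $|\bar h-h|\le\lambda$.

**(F3)** For each $j$ and $k$ there is an integer $m_{jk}$, with $0<|m_{jk}|\le N^4$, such that $p_j+m_{jk}\tau'e_k$ is in the domain of $\Gamma_j$ and $\|\Gamma_j(p_j+m_{jk}\tau'e_k)\|_*\le\|g_j\|_*$.

The ratio of $\|\cdot\|$ to $|\cdot|$ may be arbitrarily large. No estimate will depend on it.

### 3.1 The Mapping of a Frame

Let $q_j=p_j+\tau\sum_k\operatorname{sign}(m_{jk})e_k$. If $\|e\|\le\tau$, then $q_j+e$ is a convex combination of $v_0=p_j$ and the points $v_k=p_j+m_{jk}\tau'e_k$. Its coefficients satisfy $\mu_k\le2\tau/\tau'$ for $k\ge1$, so $\mu_1+\dots+\mu_n\le\chi^4$. In particular, $q_j+e$ lies in the domain of $\Gamma_j$.

We use two theorems on maximal monotone mappings. A finite sum of them is maximal monotone if the interiors of their domains have a common point (Rockafellar [14]). If $A$ is maximal monotone, then $I+A$ is onto (Minty [12]).

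Choose a maximal monotone extension $\bar\Gamma_j$ of $\Gamma_j$ with the same domain. For $\Gamma^1$, add the normal cone of $X$ to any maximal extension. This is legitimate because $q_j$ is then interior to $X$. The extensions are used only in the analysis. Put

$$A_j(y)=\bar\Gamma_j(q_j+y)/\|g_j\|_* .$$

Let $a\in A_j(y)$ and $b_k=\Gamma_j(v_k)/\|g_j\|_*$. Monotonicity gives

$$\langle a,y-e\rangle\ge\sum_{k\ge0}\mu_k\langle b_k,q_j+y-v_k\rangle .$$

Since $b_0=\bar g_j$, $\|b_k\|_*\le1$ and $\|q_j-v_k\|\le1$, we obtain

$$\langle a-\bar g_j,y-e\rangle\ge-2\chi^4(1+\|y\|)\qquad\text{for } a\in A_j(y),\ \|e\|\le\tau. \tag{3.1}$$

For each $x$ there is a unique $y=y(x)$ for which there are $a_j\in A_j(y)$ with

$$x-u+\lambda\bar h-y=\lambda\Big(\sum w_ja_j+\chi^5My\Big). \tag{3.2}$$

Let $F(x)$ be the common value of the two sides. It is a scaled and translated Yosida regularization. The right side is monotone in $y$, so

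$$|F(x)-F(x')|^2\le\langle F(x)-F(x'),x-x'\rangle. \tag{3.3}$$

Thus $F$ is monotone and nonexpansive.

**Theorem 3.1:** *For every frame, $|F(u)-\lambda h|\le2\lambda^2$. If $|x|\le3$, then $|F(x)|\le7$, and the solution of (3.2) satisfies*

$$|y|\le7,\qquad \|y\|\le\chi^{-3},\qquad w_j\langle a_j-\bar g_j,y\rangle\le\frac{10}\lambda,\qquad w_j\|a_j-\bar g_j\|_*\le\frac{11}{\lambda\tau}. \tag{3.4}$$

*For $|x|\le3$ and $0<\xi\le1$, the point $y(x)$ can be found to $\|\cdot\|$-accuracy $\xi$ with $O(Nn\log(1/(\tau\xi)))$ evaluations.*

**Proof:** Put $D_j=\langle a_j-\bar g_j,y\rangle$. The inner product of (3.2) with $y$ gives

$$|y|^2+\lambda\chi^5\|y\|^2+\lambda\sum w_jD_j=\langle x-u,y\rangle. \tag{3.5}$$

By (3.1),

$$\sum w_jD_j\ge-8n\chi^4(1+\|y\|)\ge-\tfrac12\chi^5\|y\|^2-8n\chi^4-32n^2\chi^3 .$$

Hence

$$|y|^2+\tfrac12\lambda\chi^5\|y\|^2\le\langle x-u,y\rangle+\lambda^4 .$$

At $x=u$ this gives $|y|\le\lambda^2$, and (F2) gives the first claim. The bound on $|F(x)|$ follows from (3.3).

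For $|x|\le3$ we have $|x-u|\le6$, so $\langle x-u,y\rangle-|y|^2\le9$. The first two bounds in (3.4) follow. Now (3.1) gives $D_j\ge-4\chi$, and (3.5) gives $\sum w_jD_j\le9/\lambda$, which proves the third. Inequality (3.1) also gives $\tau\|a_j-\bar g_j\|_*\le D_j+4\chi$, which proves the fourth.

To compute $y(x)$, apply Theorem 2.2 with $Y=\chi^{-3}$. Let $C$ be the set of $y$ for which each $q_j+y$ is in the domain of $\Gamma_j$. If this fails for some $j$, return $\ell(q_j+y)$. Otherwise return

$$b(y)=y-x+u-\lambda\bar h+\lambda\Big(\sum w_j\frac{\Gamma_j(q_j+y)}{\|g_j\|_*}+\chi^5My\Big).$$

Monotonicity and (3.1) give condition (b) with $\sigma=\lambda\chi^5$ and $V=\chi^{-7}$. Each call takes at most $N$ evaluations. ∎

### 3.2 Recovering the Labels

Fix $x$ with $|x|\le3$, let $y$ and $a_j$ solve (3.2), and put $\rho=\chi^4\tau$. Call $d$ *critical* if $|d|\le\delta$, $\|d\|\le1/\chi$, and

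$$\langle F(x),d\rangle\ge\eta\delta/4\qquad\text{or}\qquad\|d\|\ge1/(4n\chi).$$

Let $L_j(z)$ be $\Gamma_j(q_j+z)$ when this is defined, and $\ell(q_j+z)$ otherwise. If $L_j(z)\neq0$, it makes $q_j+z$ a labeled point.

**Theorem 3.2:** *For every critical $d$ there are an index $j$ and a number $\theta\in\{\chi^3,\delta\}$ such that*

$$\langle L_j(z),d\rangle>\rho\|L_j(z)\|_*\qquad\text{whenever }\ \|z-(1-\theta)y-d\|\le2\rho. \tag{3.6}$$

**Proof:** It suffices to obtain $\langle L_j(z),d'\rangle>0$ for all $d'$ with $\|d'-d\|\le\rho$. For either value of $\theta$ we can write

$$z=(1-\theta)y+\theta e+d',\qquad \|e\|\le3\rho/\theta\le\tau .$$

Suppose $q_j+z$ is outside the domain of $\Gamma_j$. That domain is then $X$, and it contains $q_j+(1-\theta)y+\theta e$. The subgradient inequality for $s$ gives $\langle L_j(z),d'\rangle>0$.

Otherwise let $a=L_j(z)/\|g_j\|_*\in A_j(z)$. Since $\|z\|\le2\chi^{-3}$, monotonicity and (3.1) give

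$$\begin{aligned}
\langle a,d'\rangle&=(1-\theta)\langle a,z-y\rangle+\theta\langle a,z-e\rangle\\
&\ge(1-\theta)\langle a_j,z-y\rangle+\theta\langle\bar g_j,z-e\rangle-6\theta\chi\\
&=\langle(1-\theta)a_j+\theta\bar g_j,d'\rangle-\theta(1-\theta)\langle a_j-\bar g_j,y-e\rangle-6\theta\chi .
\end{aligned}$$

This is the computation behind the transportation formula of [1]. Multiply by $w_j$ and use (3.4). The middle term is then at least $-21\theta/\lambda$, and the last is at least $-\theta/\lambda$. Replacing $d'$ by $d$ in the first term costs at most $\rho(11/(\lambda\tau)+4n)\le\theta/\lambda$. Therefore

$$w_j\langle a,d'\rangle\ge w_j\langle(1-\theta)a_j+\theta\bar g_j,d\rangle-23\theta/\lambda. \tag{3.7}$$

If $w_j\langle a_j,d\rangle\ge\chi$ for some $j$, take this $j$ and $\theta=\chi^3$. The right side of (3.7) is at least $\chi/2-4n\chi^2-23\chi^3/\lambda>0$.

Assume instead that $w_j\langle a_j,d\rangle<\chi$ for all $j$. By (3.2) and (3.4),

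$$\sum w_j\langle a_j,d\rangle\ge\langle F(x),d\rangle/\lambda-\chi .$$

This has two consequences. First, every term of the sum is at least $-7\delta/\lambda-N\chi\ge-1/\lambda$. Second, $\langle F(x),d\rangle\le\lambda(N+1)\chi<\eta\delta/4$.

Since $d$ is critical, we must have $\|d\|\ge1/(4n\chi)$. By (F1), some $j$ has $\langle\bar g_j,d\rangle\ge1/(32n^3\chi)$. Take this $j$ and $\theta=\delta$. By (F2), the right side of (3.7) is at least

$$\frac{\delta\lambda}{288n^5\eta^2}-\frac2\lambda>0. \qquad ∎$$

We now describe the *collection procedure* at $x$. Compute $\tilde y$ with $\|\tilde y-y\|\le\rho$, and put $\tilde F=x-u+\lambda\bar h-\tilde y$, so that $|\tilde F-F(x)|\le\rho$. Form $2n+1$ convex sets by intersecting $\{|d|\le\delta,\ \|d\|\le1/\chi\}$ with one of the half-spaces

$$\langle\tilde F,d\rangle\ge\eta\delta/3,\qquad \pm\langle Me_k,d\rangle\ge1/(4n\chi)\quad(k=1,\dots,n).$$

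All their points are critical. For each of these sets $K$, repeat the following while its volume is at least that of a $\|\cdot\|$-ball of radius $\rho$.

1. Let $d$ be the centroid of $K$. For each of the $2N$ pairs $(j,\theta)$, draw $z$ uniformly from the $\|\cdot\|$-ball of radius $\rho$ about $(1-\theta)\tilde y+d$.
2. Record the first point $q_j+z$ whose label $g=L_j(z)$ satisfies $\langle g,d\rangle>\rho\|g\|_*$. One exists by Theorem 3.2.
3. Intersect $K$ with $\{d':\langle g,d'\rangle\le\rho\|g\|_*\}$.

**Theorem 3.3:** *Whatever the random draws, the procedure records at most $9n^2\log(1/(\chi\rho))$ labeled points. Each is within $|\cdot|$-distance $\max_j|p_j-u|+|F(x)|+9\delta$ of $x$. If $\langle g,d\rangle\le0$ for all recorded labels $g$, then*

$$\|d\|\le|d|/(\delta\chi)\qquad\text{and}\qquad\langle F(x),d\rangle\le\eta|d|. \tag{3.8}$$

**Proof:** Each cut retains less than $2/3$ of the volume, so each set takes at most $3n\log(1/(\chi\rho))$ steps. The distance bound follows from

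$$q_j+z-x=(p_j-u)+(q_j-p_j)+(z-y)+\lambda\bar h-F(x)$$

and $|z-y|\le8\delta+2\rho$.

Let $d\ne0$ satisfy the hypothesis. The $\|\cdot\|$-ball of radius $\rho$ about any positive multiple of $d$ satisfies all the cuts. Hence no such ball lies in one of the initial sets.

If $\|d\|\ge|d|/(\delta\chi)$, scale $d$ so that $\|d\|=1/(2\chi)$. Then $|d|\le\delta/2$, and some $|\langle Me_k,d\rangle|$ is at least $1/(2n\chi)$. The ball about $d$ lies in an initial set, which is impossible.

So we may scale $d$ to have $|d|=\delta/2$ and $\|d\|<1/(2\chi)$. If $\langle F(x),d\rangle>\eta\delta/2$, the ball about $d$ lies in the first initial set, which is again impossible. ∎

## 4. Frames from Random Labels

We use one sample to choose the norm and a second to supply the points of the frame. Sampling nearby gradients is familiar from [2]. Rescaling a sample to remove dependence on its conditioning is in the spirit of Forster [6], although the construction below is different.

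Consider all sets

$$\{g:\langle g,d\rangle>a\|g\|_*\}, \tag{4.1}$$

where $d$, $a\ge0$ and the matrix $M$ vary. Each is defined by one linear and one quadratic inequality, so the family has Vapnik–Chervonenkis dimension $O(n^2)$. By the uniform convergence theorem [18], we can fix $C_0$ in (2.2) with the following property. For any distribution, with probability at least $1-1/(8T)$, the frequencies of all sets (4.1) in $N$ independent draws are within $\gamma/2$ of their probabilities. Call such a sample *accurate*.

**Theorem 4.1:** *Let two accurate samples from a distribution $\pi$ on $R^n$ be given, and suppose that zero is not in the convex hull of their union. From the first sample alone one can construct a norm $\|\cdot\|\ge|\cdot|$ and a vector $d_0$ with $|d_0|\le n$. One can then construct $h$ and weights so that the second sample satisfies (F1) and (F2). Moreover,*

$$\pi\{g:\langle g,d\rangle>0\}<1/\kappa \tag{4.2}$$

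*for $d=-h$, and for all $d=d_0+e$ with $\|e\|\le1/3$.*

**Proof:** Let $g'_1,\dots,g'_N$ be the first sample. For $t$ in the box $\prod_j[0,|g'_j|]$, define the compact set

$$P(t)=\{d\in B:\ \langle g'_j,d\rangle>t_j\text{ for at most }\gamma N\text{ indices } j\}.$$

The map with coordinates $\frac1{4n}\max_{d\in P(t)}|\langle g'_j,d\rangle|$ takes the box into itself and preserves order. By the Knaster–Tarski theorem it has a fixed point $t$. Let $E$ be the convex hull of $P(t)\cup-P(t)$, and let $H$ be its support function. Then $t_j=H(g'_j)/(4n)$.

The cone $\{d:\langle g'_j,d\rangle\le0\text{ for all }j\}$ has interior, so $E$ does too. John's theorem gives a centered ellipsoid $E_0$ with $E_0\subset E\subset\sqrt n\,E_0$. Let $\|\cdot\|$ have unit ball $E_0$. Then $\|\cdot\|\ge|\cdot|$ and $\|\cdot\|_*\le H$.

*Property (F1).* This is immediate if $\|d\|\le2\sqrt n|d|$. Otherwise $d'=2\sqrt n\,d/\|d\|$ lies in $B$ but not in $P(t)$. So more than $\gamma N$ members of the first sample satisfy $\langle g,d'\rangle>\|g\|_*/(4n)$. By accuracy, so does some member $g_j$ of the second sample. This gives (F1).

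*The vector $d_0$.* Choose $d_1,\dots,d_n\in P(t)$ with the largest absolute determinant, and put $d_0=\sum d_k$. By Cramer's rule, points of $P(t)$ have coordinates in $[-1,1]$ in this basis. Hence $H(g)\le\sum_k|\langle g,d_k\rangle|$.

All but $n\gamma N$ members of the first sample satisfy $\langle g,d_k\rangle\le H(g)/(4n)$ for every $k$. For these members,

$$\langle g,d_0\rangle\le 2n\,\frac{H(g)}{4n}-\sum_k|\langle g,d_k\rangle|\le-\frac{H(g)}2 .$$

Thus the set $U=\{g:\langle g,d_0\rangle<-\|g\|_*/3\}$ has probability at least $1-(n+1)\gamma$, and at least this frequency in the second sample. This proves (4.2) for $d_0+e$.

*The vector $h$.* Let $m$ be the point of least $|\cdot|$-norm in the convex hull of those $\bar g_j$ that lie in $U$. Since $\langle m,d_0\rangle<-1/3$, we have $|m|\ge1/(3n)$. Put $h=m/|m|$. Then $h=\sum\alpha'_j\bar g_j$, with $\alpha'_j\ge0$ and $\sum\alpha'_j\le3n$.

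Also $\langle g_j,h\rangle>0$ whenever $g_j\in U$. By accuracy, $\pi\{\langle g,h\rangle>0\}\ge1-(n+2)\gamma$. This proves (4.2) for $-h$.

*Property (F2).* Comparing support functions in (F1), we see that the dual unit ball lies in $8n^2$ times the convex hull of $B\cup\{\bar g_1,\dots,\bar g_N\}$. Hence

$$-\sum\bar g_j=b+\sum\alpha_j\bar g_j,\qquad \alpha_j\ge0,\qquad |b|+\sum\alpha_j\le8n^2N .$$

The weights $w_j=\alpha'_j+\lambda(1+\alpha_j)/(9n^2N)$ satisfy (F2). ∎

It remains to secure (F3). Fix a norm, a basis vector $e_k$, a number $\tau'>0$ and one of the three mappings $\Gamma$. Call a point $p$ of the domain of $\Gamma$ *exceptional* if, for every integer $m$ with $0<|m|\le N^4$, the point $p+m\tau'e_k$ either lies outside the domain or has $\|\Gamma(p+m\tau'e_k)\|_*>\|\Gamma(p)\|_*$.

**Theorem 4.2:** *If a convex body $K$ contains a $\|\cdot\|$-ball of radius $nN^4\tau'$, then the exceptional points occupy at most a fraction $3/N^4$ of its volume.*

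**Proof:** Two exceptional points cannot differ by $m\tau'e_k$ with $0<|m|\le N^4$. So the translates of the exceptional part of $K$ by $m\tau'e_k$, for $0\le m<N^4$, are disjoint. Taking the center of the ball as origin, they all lie in $(1+1/n)K$. This body has less than three times the volume of $K$. ∎

## 5. The Algorithm

The algorithm constructs mappings $F_0=r,F_1,F_2,\dots$. For $i\ge1$, each $F_i$ is either zero or the mapping of a frame. Put

$$S_i=\sum_{m=0}^i\nu^{2m}F_m .$$

A *trial point of round $i$*, with target $c'$, is a point $x$ such that

$$|x|\le3/2,\qquad |S_{i-1}(x)+\nu^{2i+1}(x-c')|\le\eta. \tag{5.1}$$

Here $1\le i\le T$ and $|c'|\le3$.

Trial points can be computed. The mapping in (5.1) is 2-Lipschitz and strongly monotone with modulus $\sigma=\nu^{2i+1}$, so it has a zero $x^*$. Since $|F_m(x)|\le|x|+2$ for $m\ge1$, we have $|r(x^*)|\le2\nu^2(|x^*|+3)$. Hence $|x^*|\le1.1$. Apply Theorem 2.2 in the usual norm, with $C=R^n$, $Y=\tau=3$, $V=18$ and $\xi=\eta/2$. For the oracle, evaluate the mapping to accuracy $\sigma\xi^2/12$ by Theorem 3.1.

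A run starts with $\Omega_1=2B$ and performs the following for $i=1,\dots,T-1$. All choices are made by fixed Borel rules.

**Step 1.** Let $c$ be the centroid of $\Omega_i$. Find a trial point $u_i$ with target $c$.

**Step 2.** If $|c-u_i|\ge2\beta$, set $F_i=0$ and $h_i=(c-u_i)/|c-u_i|$, and go to Step 5.

**Step 3.** Find trial points for the $2n$ targets obtained by moving $c$ a distance $\delta$ in either direction along a coordinate axis. A *list* is a random collection of labeled points, formed as follows.

- Draw a point uniformly from $u_i+\chi^{15}B$, and record it with its label $\ell$.
- For each of the $2n$ trial points $x$, draw $p$ uniformly from $x+\chi^{15}B$. Record it with the label $r(p)$ if this is nonzero.
- For each of these trial points and each earlier frame, run the collection procedure.

Let $\pi$ be the distribution of a uniformly chosen member of a list. Draw two samples of size $N$ from $\pi$, using an independent list for each draw. If zero is in the convex hull of their labels, stop.

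**Step 4.** Use Theorem 4.1 to construct a frame, with base $u_i$, vector $h_i$, the second sample as its points, and $\tau=\chi^{15i+11}$. Find the integers in (F3) by trying them all. If the construction fails, abandon the run. Otherwise let $F_i$ be the mapping of the frame.

**Step 5.** Put $\Omega_{i+1}=\{x\in\Omega_i:\langle h_i,x-u_i\rangle\le2\beta\}$.

A run that has not stopped after round $T-1$ is abandoned.

We first show that the cuts of Step 5 hold for all later trial points.

**Theorem 5.1:** *If $x$ is a trial point of a round later than $i\ge1$, then $\langle h_i,x-u_i\rangle\le\beta$ and $|F_i(x)|\le\delta$.*

**Proof:** From (5.1),

$$|S_i(x)|\le\eta+5\nu^{2i+3}+7\sum_{m>i}\nu^{2m}\le8\nu^{2i+2}.$$

Since $S_i$ is monotone and $|x-u_i|\le3$,

$$\langle S_i(u_i),x-u_i\rangle\le24\nu^{2i+2}. \tag{5.2}$$

Suppose round $i$ went from Step 2 to Step 5. Then $S_i(u_i)$ is within $\eta$ of $\nu^{2i+1}|c-u_i|h_i$. So (5.2) gives $\langle h_i,x-u_i\rangle\le25\nu/(2\beta)\le\beta$. In this case $F_i=0$.

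Otherwise $|S_{i-1}(u_i)|\le\nu^{2i+1}$. By Theorem 3.1, the vector $\nu^{-2i}S_i(u_i)$ is within $\nu+2\lambda^2=3\lambda^2$ of $\lambda h_i$. So (5.2) gives

$$\langle h_i,x-u_i\rangle\le(24\nu^2+9\lambda^2)/\lambda\le\beta .$$

Finally, (3.3) and the monotonicity of $S_{i-1}$ give

$$|F_i(x)-F_i(u_i)|^2\le\nu^{-2i}\langle S_i(x)-S_i(u_i),x-u_i\rangle\le9\lambda .$$

Hence $|F_i(x)|\le3\beta+2\lambda\le\delta$. ∎

**Theorem 5.2:** *Every list in round $i$ has between $1$ and $\kappa$ members, all within distance $12\delta i$ of $u_i$.*

**Proof:** A frame made in round $m$ has $\rho=\chi^{15m+15}$. By Theorem 3.3, a list has at most

$$1+2n+18n^3(T-1)(15T+16)\log(1/\chi)\le\kappa$$

members. By strong monotonicity, the trial points of Step 3 are within $\delta+2\eta/\nu^{2i+1}\le2\delta$ of $u_i$. By induction and Theorems 3.3 and 5.1, a collected point is within $12\delta(i-1)+10\delta$ of its trial point. The other members are within $3\delta$ of $u_i$. ∎

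**Theorem 5.3:** *Given the preceding rounds, with probability at least $1-1/(2T)$, round $i$ either stops or is completed with $\operatorname{vol}\Omega_{i+1}\le\frac23\operatorname{vol}\Omega_i$.*

**Proof:** If $|c-u_i|\ge2\beta$, then $\Omega_{i+1}$ lies in $\{\langle h_i,x-c\rangle\le0\}$, and the claim holds. So suppose Step 3 is performed.

Call $d$ *admissible* if both of the following hold:

- $\|d\|_m\le|d|/(\delta\chi)$ for the norm $\|\cdot\|_m$ of every earlier frame;
- $\langle F_m(x),d\rangle\le\eta|d|$ for $0\le m<i$ and for all $2n$ trial points $x$.

If $d$ is not admissible, then every list contains a label $g$ with $\langle g,d\rangle>0$. This follows from Theorem 3.3 and, for $m=0$, from the nonexpansiveness of $r$. Hence $\pi\{\langle g,d\rangle>0\}\ge1/\kappa$ for such $d$. Every vector satisfying (4.2) is therefore admissible.

Both samples are accurate except with probability $1/(4T)$. We must show that (F3) is then likely to hold, and that the cut removes enough volume.

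*Property (F3).* Condition on an accurate first sample whose convex hull omits zero. This fixes the new norm and $d_0$. By the proof of Theorem 4.1, both $d_0+e$ and $d_0-e$ are admissible when $\|e\|\le1/3$. So $\|e\|_m\le(n+1)/(\delta\chi)$, and consequently $\|\cdot\|_m\le\chi^{-2}\|\cdot\|$ for every earlier frame.

At most $2N\kappa$ points are drawn in forming a list. Given the earlier draws, each is uniform in a ball of radius at least $\chi^{15i}$, in the norm $|\cdot|$ or in some $\|\cdot\|_m$. This ball contains a ball of the new norm with radius

$$\chi^{15i+2}\ge nN^4\chi^{15i+6}=nN^4\tau'.$$

The lists of the second sample are independent of the first sample, so Theorem 4.2 applies. Sum over the $N$ lists, their draws, the three mappings and the $n$ basis vectors. The probability that (F3) fails is at most

$$N\cdot2N\kappa\cdot3n\cdot3/N^4\le1/(4T).$$

*The volume.* Suppose the samples are accurate and the frame is constructed. Then $d=-h_i$ is admissible. One of the $2n$ targets satisfies $\langle c'-c,d\rangle\ge\delta/\sqrt n$. For its trial point $x$,

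$$\nu^{2i+1}\langle c'-x,d\rangle\le\langle S_{i-1}(x),d\rangle+\eta\le3\eta .$$

Hence $\langle x-c,d\rangle\ge\delta/(2\sqrt n)$. By Theorem 5.1, $x\in\Omega_i$. Since $c$ is the centroid,

$$\omega:=\max_{z\in\Omega_i}\langle h_i,z-c\rangle\ge\delta/(2n^{3/2}).$$

Contract the part of $\Omega_i$ where $\langle h_i,z-c\rangle\ge0$ toward a point attaining $\omega$, with ratio $1-4\beta/\omega\ge1-0.08/n$. The image lies in $\{\langle h_i,z-c\rangle\ge4\beta\}$. Because $|c-u_i|<2\beta$, Step 5 removes its interior. The fraction of the volume removed is at least $0.92\times0.367>1/3$. ∎

**Proof of Theorem 1.1:** Suppose a run completes $T-1$ rounds. There is a trial point of round $T$, and by Theorem 5.1 the ball of radius $\beta$ about it lies in $\Omega_T$. By (2.1), the volume cannot have fallen by the factor $2/3$ in every round. Theorem 5.3 therefore shows that a run stops in Step 3 with probability at least $1/2$.

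When it stops, the sampled points have diameter at most $24\delta T\le\varepsilon$, by Theorem 5.2. Theorem 2.1 then gives the required simplex.

A run computes at most $(2n+1)T$ trial points. Every frame has $\log(1/\tau)=O(T\log(1/\chi))$. By Theorems 2.2 and 3.1, each trial point and each point $\tilde y$ therefore costs polynomially many evaluations. In one round, the random draws cost at most $4N^2\kappa$ evaluations, and the search in Step 4 costs at most $2nN^5$.

Thus each run has polynomial cost. We repeat independent runs until one stops, and the expected number of runs is at most two. ∎

## 6. Application to Nonlinear Programming

Condition (1.4) holds in both convex settings of [15, Section 3].

*Unconstrained case.* Let $X=R^n$ and $G=\partial g_0$, with $g_0$ convex. Suppose the set $\{g_0\le\max_{|z|\le\varepsilon}g_0(z)\}$ lies in the open ball of radius $R$. For $v$ and $z$ as in (1.4), we have $\langle\ell(v),v-z\rangle\ge g_0(v)-g_0(z)>0$.

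*Constrained case.* Suppose the set $\{s\le\max(0,\max_{|z|\le\varepsilon}s(z))\}$ lies in the open ball of radius $R$. The same argument, applied to $s$, gives (1.4) for every monotone $G$. No bound on the size of $G$ is needed.

The stopping rules of [15, Theorems 3.3 and 3.7] extend to monotone mappings with the same proof. Given (1.3), let $I=\{i:v^i\in X\}$ and $\theta=\sum_I\alpha_i$. When $\theta>0$, put

$$\hat v=\frac1\theta\sum_I\alpha_iv^i,\qquad \Delta=\frac1\theta\sum_i\alpha_i\langle\ell(v^i),v^i\rangle .$$

**Theorem 6.1:** *Let an $\ell$-complete simplex have diameter at most $\varepsilon$. If $\theta=0$, then $X$ contains no ball of radius $\varepsilon$. If $\theta>0$, then*

$$\langle g,\hat v-z\rangle\le\Delta\le\frac\varepsilon\theta\sum\alpha_i|\ell(v^i)|\qquad\text{for all } z\in X,\ g\in G(z).$$

*If, in addition, $G=\partial_x\varphi\times\partial_y(-\varphi)$ for a finite convex-concave function $\varphi$, and $\hat v=(\hat x,\hat y)$, then $\varphi(\hat x,y)-\varphi(x,\hat y)\le\Delta$ for all $(x,y)\in X$.*

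**Proof:** Suppose $\theta=0$ and $X$ contains the ball of radius $\varepsilon$ about $z$. Then $z+v^i-v^1\in X$. So $\langle\ell(v^i),v^1-z\rangle>0$ whenever $\alpha_i>0$, contrary to (1.3).

Now let $\theta>0$ and $z\in X$. Since $\langle\ell(v^i),v^i-z\rangle>0$ for $i\notin I$, equation (1.3) gives

$$\frac1\theta\sum_I\alpha_i\langle\ell(v^i),v^i-z\rangle\le\Delta .$$

By monotonicity, the left side is at least $\langle g,\hat v-z\rangle$. In the saddle point case it is at least $\varphi(\hat x,y)-\varphi(x,\hat y)$, by the subgradient inequalities and Jensen's inequality. To bound $\Delta$, use (1.3) to replace the second argument $v^i$ in its definition by $v^i-v^1$. ∎

Because (1.3) is exact, these bounds contain no term proportional to $|z|$. They therefore hold uniformly even when $X$ is unbounded.

## 7. Computational Considerations

The degree of the polynomial in Theorem 1.1 is large, and we have not tried to reduce it. We claim no polynomial bound on the work between evaluations, which includes exact centroids and the fixed point in Theorem 4.1. The theorem also gives no bound on the pivots of the algorithms in [5] and [11]. We leave open whether randomization is needed for monotone mappings.

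One might hope instead to solve (1.1) accurately and then find a complete simplex near the solution. That cannot be done with a bound of the kind in Theorem 1.1, even in the plane.

**Theorem 7.1:** *Let $n=2$, $\varepsilon=1$ and $R=7$. For every $m$ and every randomized algorithm making at most $m$ evaluations, there is a convex function with a unique minimizer, and a Borel subgradient labeling satisfying (1.4), with the following property. The algorithm finds an $\ell$-complete simplex lying within distance $2$ of the minimizer with probability less than $1/2$.*

**Proof:** For $0<\zeta\le1/10$ and $0\le a\le1$, let

$$g_0(x,y)=\max\{\,|y-a|-\zeta x,\ \ \zeta x,\ \ |x|-3\,\}.$$

The unique minimizer is $(0,a)$. On the unit ball $g_0\le2.1$, and the set $\{g_0\le2.1\}$ lies in the open ball of radius $7$. So (1.4) holds. Label each point by the gradient of the first active one of the five affine pieces.

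In the strip $|x|\le2$, every label has first coordinate $-\zeta$ unless $|y-a|\le4\zeta$. So a complete simplex in the strip has a vertex with $|y-a|\le4\zeta$.

For fixed $\zeta$ and fixed random choices, the algorithm has at most $5^m$ possible outputs, each with at most three vertices. If $a$ is uniform on $[0,1]$, the probability of success is therefore at most $24\zeta\,5^m$. Choose $\zeta$ to make this less than $1/2$. Then some value of $a$ has the required property. ∎

The algorithm of Section 5 is not subject to this obstruction, because its simplex may lie far from every exact solution of (1.1). The guarantees of Theorem 6.1 hold wherever it lies.
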